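# UNIVERSAL PREDICTION SCHEMES FOR GLIVENKO–CANTELLI CLASSES

Claude

*Autonomous unpublished manuscript*

Consider a separable, uniformly bounded class of Borel functions on a Polish space. One scheme can learn almost surely, for every stationary process, the conditional expectation given the infinite past of each function in the $L^1$ closure of the class if and only if the class is universal Glivenko–Cantelli. The same condition characterizes the classes over which the convergence can be made uniform for all ergodic processes whose conditional distribution is dominated by some unknown measure. In particular, one scheme learns the conditional probability of every semialgebraic set, whereas schemes that weight past outcomes by matching quantized patterns fail on half-planes.

*AMS subject classifications.* 62M20, 60G25, 60G10.
*Key words and phrases.* Universal prediction, stationary processes, Glivenko–Cantelli classes.

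**1. Introduction.** We observe the past of a stationary process $\{X_t\}$ whose values lie in a Polish space $\mathscr X$ and whose distribution $P$ is unknown. Write $X=X_0$, $X^{-t}=(X_{-t},\dots,X_{-1})$ and $X^-=(\dots,X_{-2},X_{-1})$. Let $\mu$ be the distribution of $X$ and let $\nu=P(dx\mid X^-)$. We write $\rho h$ for the integral of $h$ under a measure $\rho$, and we identify sets with their indicators.

A *scheme* is a sequence of distributions $\hat P_t=\hat P(dx\mid X^{-t})$ that depend measurably on $X^{-t}$. It *predicts* a bounded Borel function $h$ under $P$ if

$$\hat P_t h\to \nu h\quad P\text{-almost surely as }t\to\infty. \tag{1}$$

The null set may depend on $h$, but the scheme may not.

Ornstein (1978) found a scheme that satisfies (1) under every stationary $P$ when $\mathscr X$ is finite. Algoet (1992) extended it to Polish spaces by means of a lemma that would have given (1) for every bounded measurable $h$. Morvai found a gap in that lemma. The correction, Algoet (1995) (cited below as [A95]), retains (1) for functions measurable with respect to one of a sequence of finite fields chosen in advance, and deduces weak convergence. The simpler scheme of Morvai, Yakowitz and Györfi (1996) comes with the same guarantee. Morvai, Yakowitz and Algoet (1997) use less data and obtain convergence in mean, and Algoet (1999) treats the conditional mean of an integrable process.

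Weak convergence does not control an event whose boundary has positive probability. Nor does it give, in general, the uniformity that is needed to compare infinitely many decisions. For the marginal $\mu$ both matters are well understood. The ergodic theorem applies to each $h$, and Adams and Nobel (2010) and van Handel (2013) give uniform convergence over classes of functions. For conditional distributions, Zimin and Lampert (2015) prove uniform convergence given a past of fixed length, under mixing and smoothness assumptions. Here we determine what can be learned given the infinite past, without such assumptions.

A *class* $\mathscr H$ is a nonempty set of Borel functions $\mathscr X\to[0,1]$. It is *separable* if it has a countable subset that is dense in the topology of pointwise convergence. Put

$$\|\rho-\rho'\|=\sup_{h\in\mathscr H}|\rho h-\rho' h|.$$

The class is *universal Glivenko–Cantelli* if, for every $\mu$, the empirical distribution of independent samples from $\mu$ converges to $\mu$ almost surely in this seminorm. Let $\mathscr H(\mu)$ consist of all Borel functions $\mathscr X\to[0,1]$ that are limits in $L^1(\mu)$ of members of $\mathscr H$.

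"Ergodic" will mean stationary and ergodic. We call $P$ *dominated* if $\nu\ll\pi$ almost surely for some nonrandom $\sigma$-finite measure $\pi$. This measure may depend on $P$ and is not known to the scheme.

THEOREM 1. *For a separable class $\mathscr H$ the following are equivalent.*

(a) *$\mathscr H$ is universal Glivenko–Cantelli.*

(b) *There is a scheme that, under every stationary $P$, predicts every $h\in\mathscr H(\mu)$.*

(c) *There is a scheme such that, under every dominated ergodic $P$,*

$$\|\hat P_t-\nu\|\to0\quad\text{almost surely}. \tag{2}$$

*When these conditions hold, a single scheme satisfies* (b) *and* (c) *and also converges weakly almost surely to $\nu$ under every stationary $P$.*

Every separable Vapnik–Chervonenkis class satisfies (a). If separable classes $\mathscr H_1,\mathscr H_2,\dots$ satisfy (a), then so does $\bigcup_i i^{-1}\mathscr H_i$, and hence one scheme serves all of them.

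For example, let $\mathscr H_i$ consist of the Boolean combinations of $i$ sets $\{p>0\}$ in $\mathbb R^d$, where each $p$ is a polynomial of degree at most $i$. This is a Vapnik–Chervonenkis class, and rational coefficients give a pointwise dense subclass. Thus one scheme predicts every semialgebraic set under every stationary $P$. For dominated ergodic $P$ it converges uniformly over half-spaces, over ellipsoids and over each $\mathscr H_i$. Theorem 3 shows that the pattern-matching schemes of [A95] and of Morvai, Yakowitz and Györfi (1996) fail on some half-plane, however their finite fields are chosen.

The converse implication from (b) needs the closure $\mathscr H(\mu)$, because the members of any countable class can be predicted. Domination cannot be dropped from (c), even for half-lines (see Section 5). We give no bound on the amount of data that our scheme requires.

Section 2 shows how to combine forecasts according to their past record, with a guarantee that holds for infinitely many criteria and all stationary distributions at once. Sections 3 and 4 use this to construct the scheme and to prove a maximal inequality for it. Sections 5 and 6 contain the negative results.

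**2. Selection of forecasts by their record.** We work on $\mathscr X^{\mathbb Z}$ with the shift $T$, so that $X_t=X\circ T^t$. Put

$$A_nf=\frac1n\sum_{i=1}^n f\circ T^{-i}.$$

A family $\{f_\theta\}$ of random variables is *finitary* if there is a stopping time $\lambda$ of the filtration $\{\sigma(X^{-t})\}$, almost surely finite under every stationary $P$, such that on $\{\lambda\le t\}$ each $f_\theta$ is a measurable function of $X^{-t}$. Values on $\{\lambda=\infty\}$ play no role. The family is *observable* if $\{f_\theta\circ T^{-1}\}$ is finitary, so observable variables may also depend on $X$. Finitary families are observable, and measurable functions of finitely many finitary families are finitary.

The first lemma says that acting only after a favorable record costs little on average. Its proof is a stationary version of the dyadic argument of Drucker (2013), as extended by Qiao and Valiant (2019) to extrema of averages.

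LEMMA 1. *Let $\{f_\theta\}$ be a countable observable family with $-2\le f_\theta\le1$. For an integer $L\ge1$ define*

$$\eta_n=\sup_\theta\,(A_nf_\theta)^+,\qquad u=\frac1L\sum_{l=L+1}^{2L}2^{-l}\sum_{0\le i<2^l}1\{\eta_{2^l}\circ T^{-i}=0\}. \tag{3}$$

*Then $u$ is finitary, $0\le u\le1$, and $E[uf_\theta]\le2/\sqrt L$ for every $\theta$ and every stationary $P$.*

PROOF. Only the last assertion needs proof. Let $\Delta_n=\eta_n\circ T^n-\eta_n$. Splitting an average into two halves gives

$$0\le\eta_{2n}\circ T^n\le\tfrac12(\eta_n\circ T^n+\eta_n).$$

Hence $E\eta_{2n}^2\le E\eta_n^2-\frac14E\Delta_n^2$. Since $0\le\eta_n\le1$, it follows that $\sum_lE\Delta_{2^l}^2\le4$. By stationarity,

$$\frac1n\sum_{0\le i<n}E\big[1\{\eta_n\circ T^{-i}=0\}f_\theta\big]=E\big[1\{\eta_n=0\}\,(A_nf_\theta)\circ T^n\big]\le E|\Delta_n|.$$

Average over the $L$ values of $n$ in (3) and apply the Cauchy–Schwarz inequality. □

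Call a countable, uniformly bounded family $\{f_\theta\}$ *bracketed* under $P$ if, for each $\delta>0$, its index set can be divided into finitely many parts on each of which $E[\sup_\theta f_\theta-\inf_\theta f_\theta]\le\delta$. Finite families are bracketed. The property passes to subfamilies and finite unions, and to the sums, differences, products, maxima and minima of members of two bracketed families. If $P$ is ergodic, the ergodic theorem applied to these suprema and infima gives

$$\sup_\theta|A_nf_\theta-Ef_\theta|\to0\quad\text{almost surely}. \tag{4}$$

In the next lemma, $g_{j,\theta}$ is the score of candidate $j$ under criterion $\theta$, and low scores are desirable.

LEMMA 2. *Let $J$ and $\Theta$ be countable. Suppose the variables $g_{j,\theta}$ are uniformly bounded and $\{g_{j,\theta}\}_{\theta\in\Theta}$ is observable for each $j\in J$. Suppose that, under every ergodic $P$, each of these families is bracketed and*

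$$\inf_j\sup_\theta E[rg_{j,\theta}]\le0\quad\text{for every }\sigma(X^-)\text{-measurable }r\text{ with }0\le r\le1. \tag{5}$$

*Then for each $\varepsilon>0$ there is a finitary family of weights $w_j\ge0$ with sum $1$, of which only finitely many are nonzero at each sample point, such that*

$$E\sum_jw_jg_{j,\theta}\le\varepsilon\quad\text{for every }\theta\text{ and every stationary }P. \tag{6}$$

PROOF. We may assume $|g_{j,\theta}|\le1$ and $\varepsilon<1$, and it is enough to obtain (6) with $4\varepsilon$. Let $j_1,j_2,\dots$ list each element of $J$ infinitely often, and choose integers $L_s$ with $2/\sqrt{L_s}\le\varepsilon2^{-s}$.

We distribute the weight in rounds, with $r_s$ denoting the weight left after round $s$. Put $r_0=1$. Given the finitary variable $r_{s-1}$, apply Lemma 1 with $L=L_s$ to

$$f_{s,\theta}=r_{s-1}(g_{j_s,\theta}-\varepsilon).$$

Denote the resulting variables by $\eta_{s,n}$ and $u_s$, and put $v_s=r_{s-1}u_s$ and $r_s=r_{s-1}-v_s$. Then $E[v_sg_{j_s,\theta}]\le\varepsilon Ev_s+\varepsilon2^{-s}$. Since $\sum_sv_s\le1$,

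$$E\sum_sv_sg_{j_s,\theta}\le2\varepsilon \tag{7}$$

for every $\theta$ and every stationary $P$.

We claim that $r=\lim_sr_s$ vanishes almost surely. By the ergodic decomposition, we may assume $P$ is ergodic. Suppose $c=Er>0$. By (5), some $j$ satisfies $\sup_\theta E[rg_{j,\theta}]\le\varepsilon c/2$. By (4), the variables

$$\zeta_n=\sup_\theta A_n[r(g_{j,\theta}-\varepsilon)]$$

converge almost surely to a constant that is at most $-\varepsilon c/2$. If $j_s=j$, then $f_{s,\theta}\le r(g_{j,\theta}-\varepsilon)+(r_{s-1}-r)$, so Markov's inequality gives

$$P\{\eta_{s,n}>0\}\le P\{\zeta_n>-\varepsilon c/4\}+\frac{4E(r_{s-1}-r)}{\varepsilon c}.$$

Now $1-Eu_s$ is an average of these probabilities over values $n>2^{L_s}$. It therefore tends to zero as $s\to\infty$ with $j_s=j$. This contradicts $c\le Er_s\le1-Eu_s$ and proves the claim.

Let $S$ be the first $s$ with $r_s\le\varepsilon$, and put

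$$w_j=\sum_{s\le S:\ j_s=j}v_s+r_S1\{j=j_1\}.$$

To compute these weights, we read the past until $r_1,r_2,\dots$ are determined in turn and stop at round $S$. This takes finitely many observations almost surely, so the weights are finitary. We have reassigned a total weight $\sum_{s>S}v_s=r_S\le\varepsilon$, which changes the sum in (7) by at most $2\varepsilon$. □

**3. Construction of the estimates $Q_k$.** We use the following results of van Handel (2013, Theorems 1.3 and 1.6 and Lemma 4.1). For a separable class, condition (a) is equivalent to each of these statements:

- The class is totally bounded in $L^1(\rho)$ for every probability measure $\rho$.
- For every $\rho$ and $\delta>0$, it is covered by finitely many brackets $\{h:h^-\le h\le h^+\}$ with $h^\pm$ measurable and $\rho(h^+-h^-)\le\delta$.

Separable Vapnik–Chervonenkis classes have these properties. When they hold, a countable pointwise dense subclass is dense in every $L^1(\rho)$.

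Assume (a) throughout Sections 3 and 4. We replace $\mathscr H$ by a countable dense subclass and adjoin the functions $1-h$. This does not shrink $\mathscr H(\mu)$ or change the distance between probability measures, which is now $\|\rho-\rho'\|=\sup_h(\rho h-\rho'h)$.

Let $\{\mathscr G_m\}$ be any increasing sequence of finite fields that generates the Borel $\sigma$-field. As in [A95], let $\mathscr F^{-m}$ be generated by the events $\{X_{-i}\in F\}$ with $1\le i\le m$ and $F\in\mathscr G_m$. Put $\nu_m=P(dx\mid\mathscr F^{-m})$.

A *forecast* is a random probability measure $Q=\sum_{i\ge1}p_i\delta_{X_{-i}}$, where $\{p_i\}$ is finitary and only finitely many $p_i$ are nonzero. The family $\{Qh\}_{h\in\mathscr H}$ is then finitary. It is also bracketed, as one sees by taking brackets for the mean measure $EQ$. Note that $EQ\ll\mu$, since almost surely no $X_{-i}$ falls in a given $\mu$-null set.

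Our basic forecasts are the empirical conditional distributions $R_{m,n}$. On an atom $F$ of $\mathscr F^{-m}$ they are defined by

$$R_{m,n}h=\frac{A_n(1_Fh(X))}{A_n1_F},$$

with $R_{m,n}=\delta_{X_{-1}}$ if the denominator vanishes. If $P$ is ergodic, (4) gives

$$\|R_{m,n}-\nu_m\|\to0\quad\text{almost surely as }n\to\infty. \tag{8}$$

The maps $h\mapsto\nu h-\nu_mh$ are contractions from $L^2(\mu)$ to $L^2(P)$, and they tend to zero at each $h$ by martingale convergence. Since $\mathscr H$ is totally bounded,

$$\sup_{h\in\mathscr H}E(\nu_mh-\nu h)^2\to0\quad\text{as }m\to\infty. \tag{9}$$

At stage $k\ge1$ we construct a forecast $Q_k$ and finitary variables $B_k^{m,l}\in[0,1]$ for $1\le m\le l\le k$. By convention $B_{l-1}^{m,l}=0$. Suppose the earlier stages are complete.

A *candidate* is a list $j=(M,n,\gamma_1,\dots,\gamma_k)$, where $M,n\ge k$ and each $\gamma_m$ assigns a member of $\mathscr H$ to each atom of $\mathscr F^{-M}$. We regard $\gamma_m$ as an $\mathscr F^{-M}$-measurable random function on $\mathscr X$. There are countably many candidates. Candidate $j$ proposes the forecast $R_{M,n}$ and receives scores of two kinds.

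The scores of the first kind are

$$(h(X)-R_{M,n}h)^2-(h(X)-V)^2. \tag{10}$$

They are indexed by $h\in\mathscr H$ and a competitor $V$. The competitor is either an $\mathscr F^{-k}$-measurable variable with rational values in $[0,1]$, or one of the variables

$$\min\Big\{Q_{k-1}h,\ \max_{m\le i\le k-2}Q_ih\Big\},\qquad1\le m\le k-2. \tag{11}$$

The scores of the second kind are indexed by $1\le m\le l\le k$. With $N_{j,m}=\|R_{M,n}-R_{m,n}\|$, they are

$$\big(N_{j,m}-B_{k-1}^{m,l}\big)^+\big(N_{j,m}+R_{m,n}\gamma_m-\gamma_m(X)\big). \tag{12}$$

Competing in squared error with functions of other forecasts, as in (11), is in the spirit of Foster and Hart (2023). In (12), a candidate that departs from $R_{m,n}$ must name a function $\gamma_m$ on which the outcome justifies the departure. This recalls the minimum distance method of Yatracos (1985).

We check the hypotheses of Lemma 2. The scores are bounded by $2$ in absolute value, and for each $j$ they form an observable family. This family is bracketed: the $\mathscr F^{-k}$-measurable competitors are totally bounded in the supremum norm, the other ingredients of (10) are bracketed, and there are only finitely many scores (12).

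To check (5), fix an ergodic $P$ and a variable $r$ as in (5). For $M\ge k$ put $d_m=\|\nu_M-\nu_m\|$. Choose $\gamma_m$ atom by atom so that $\nu_M\gamma_m-\nu_m\gamma_m\ge d_m-1/M$ almost surely. We let first $n$ and then $M$ tend to infinity.

For a score $g$ of the first kind, conditioning on $X^-$ gives

$$E[rg]=E\big[r\{(\nu h-R_{M,n}h)^2-(\nu h-V)^2\}\big]\le E(\nu h-R_{M,n}h)^2.$$

By (8) and (9), the right side tends to zero uniformly in $h$.

For a score $g$ of the second kind, write $B=B_{k-1}^{m,l}$. By (8),

$$\lim_nE[rg]=E\big[r(d_m-B)^+(d_m+\nu_m\gamma_m-\gamma_m(X))\big]\le\frac1M+E\big[r(d_m-B)^+(\nu_M\gamma_m-\gamma_m(X))\big].$$

The last expectation would vanish if $r$ and $B$ were $\mathscr F^{-M}$-measurable. It is therefore at most

$$E\big|r-E(r\mid\mathscr F^{-M})\big|+E\big|B-E(B\mid\mathscr F^{-M})\big|,$$

which tends to zero as $M\to\infty$. Thus (5) holds.

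Let $w_j$ be the weights given by Lemma 2 with tolerance $\varepsilon_k=2^{-k-2}$, and define

$$Q_k=\sum_jw_jR_{M,n},\qquad B_k^{m,l}=\sum_jw_j\max\{N_{j,m},B_{k-1}^{m,l}\}. \tag{13}$$

Here $M$ and $n$ are those of candidate $j$. The sums are finite, so $Q_k$ is a forecast and the $B_k^{m,l}$ are finitary. This completes stage $k$. Nothing in the construction depends on $P$.

Finally, put $Q_0=\delta_{X_{-1}}$ and choose stopping times $1=\lambda_0<\lambda_1<\cdots$, almost surely finite under every stationary $P$, such that $X^{-\lambda_k}$ determines $Q_k$. Our scheme is $\hat P_t=Q_k$ for $\lambda_k\le t<\lambda_{k+1}$.

**4. Consistency of the estimates $Q_k$.** We treat individual functions first and the whole class second. In both cases the estimates are compared with $\nu_m$, which would be available to someone who knew $P$.

THEOREM 2A. *Let $\mathscr H$ be a separable universal Glivenko–Cantelli class. For every stationary $P$, every $h\in\mathscr H(\mu)$ and every $m\ge1$,*

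$$E\sup_{k\ge m}(Q_kh-\nu h)^2\le4E(\nu_mh-\nu h)^2+2^{-m}. \tag{14}$$

*Consequently $Q_kh\to\nu h$ almost surely.*

PROOF. First let $h$ belong to the countable class used in Section 3. Put

$$Z_k=Q_kh,\qquad W=\nu h,\qquad a_k=E(Z_k-W)^2,\qquad e=E(\nu_mh-W)^2.$$

Apply (6) to the scores (10), use the convexity of the square and subtract $E(h(X)-W)^2$ from both sides. For every competitor $V$ at stage $k$ we obtain

$$a_k\le E(V-W)^2+\varepsilon_k. \tag{15}$$

Approximating $\nu_mh$ by rational-valued variables gives $a_k\le e+\varepsilon_k$ for $k\ge m$.

Let $Z_k^*=\max_{m\le i\le k}Z_i$, and for $k>m$ let $V_k=\min\{Z_k,Z_{k-1}^*\}$. The pair $(Z_k^*,V_k)$ is a rearrangement of $(Z_{k-1}^*,Z_k)$, so

$$(Z_k^*-W)^2+(V_k-W)^2=(Z_{k-1}^*-W)^2+(Z_k-W)^2.$$

By (11), $V_k$ is a competitor at stage $k+1$. Hence (15) yields

$$E(Z_k^*-W)^2\le E(Z_{k-1}^*-W)^2+a_k-a_{k+1}+\varepsilon_{k+1}.$$

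Summing over $m<k\le K$ gives

$$E(Z_K^*-W)^2\le a_m+a_{m+1}+\sum_{k\ge m+2}\varepsilon_k\le2e+2^{-m-1}.$$

The same bound for $1-h$ controls $\min_{m\le k\le K}Z_k$. The largest of the squared errors is attained at the maximum or the minimum of the $Z_k$, and so

$$E\max_{m\le k\le K}(Q_kh-\nu h)^2\le4E(\nu_mh-\nu h)^2+2^{-m}.$$

Since $EQ_k\ll\mu$, both sides are continuous under $L^1(\mu)$ convergence of functions with values in $[0,1]$. The inequality therefore extends to $\mathscr H(\mu)$. Letting $K\to\infty$ proves (14), and letting $m\to\infty$ gives almost sure convergence. □

THEOREM 2B. *Let $\mathscr H$ be a separable universal Glivenko–Cantelli class. For every ergodic $P$,*

$$E\limsup_k\|Q_k-\nu\|^2\le9\inf_mE\|\nu_m-\nu\|^2. \tag{16}$$

*If $P$ is also dominated, then $\|Q_k-\nu\|\to0$ almost surely.*

PROOF. Fix $m\le l$, write $B_k=B_k^{m,l}$ and put

$$D=\sup_{n\ge l}\|R_{m,n}-\nu\|.$$

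By (13), $B_k-B_{k-1}=\sum_jw_j(N_{j,m}-B_{k-1})^+$ for $k\ge l$, where the weights are those of stage $k$. Thus $B_k$ increases to a limit $B\le1$. The triangle inequality gives

$$\|Q_k-\nu\|\le\sum_jw_j(N_{j,m}+D)\le B+D\qquad(k\ge l).$$

We bound $B$ as in the pathwise proof of Doob's inequality [see Acciaio et al. (2013)]. Apply (6) to the score (12). Conditioning on $X^-$ replaces $\gamma_m(X)$ by $\nu\gamma_m$, and $\nu\gamma_m-R_{m,n}\gamma_m\le D$ because $n\ge k\ge l$. Hence

$$E\sum_jw_j(N_{j,m}-B_{k-1})^+N_{j,m}\le E[(B_k-B_{k-1})D]+\varepsilon_k.$$

For $x,b\ge0$ we have $2(x-b)^+x\ge\max\{x,b\}^2-b^2$. By Jensen's inequality, the left side above is therefore at least $\frac12E(B_k^2-B_{k-1}^2)$. Summation over $k\ge l$ gives $EB^2\le2E[BD]+2^{-l}$, that is,

$$E(B-D)^2\le ED^2+2^{-l}.$$

Since $B+D=(B-D)+2D$, we conclude that

$$\Big(E\limsup_k\|Q_k-\nu\|^2\Big)^{1/2}\le(ED^2+2^{-l})^{1/2}+2(ED^2)^{1/2}.$$

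By (8), $D\to\|\nu_m-\nu\|$ almost surely as $l\to\infty$. This proves (16).

If $P$ is dominated, we may take $\pi$ to be a probability measure and choose a jointly measurable density $p(X^-,x)$ of $\nu$. Then $\nu_m$ has density $E(p(X^-,x)\mid\mathscr F^{-m})$, which converges to $p$ in $L^1(P\times\pi)$ by martingale convergence. Thus $E\|\nu_m-\nu\|\to0$, and the right side of (16) vanishes. □

Theorems 2A and 2B show that (a) implies (b) and (c) with one scheme. To obtain weak convergence as well, take continuous functions $f_i:\mathscr X\to[0,1]$, $i\ge1$, that determine weak convergence. Then apply the construction to $\mathscr H\cup\{f_i/i:i\ge1\}$, which is again separable and satisfies (a).

**5. Necessity of the Glivenko–Cantelli condition.** We first show that a class violating (a) can imitate every clopen subset of some Cantor set. The argument refines the construction of independent sequences in van Handel (2013, Section 3.2).

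LEMMA 3. *Suppose a separable class $\mathscr H$ violates* (a). *Then there are a Cantor set $C\subseteq\mathscr X$, a number $\beta>0$, Borel functions $a,b:C\to[0,1]$ with $b-a\ge\beta$, and a countable subclass $\mathscr H'$ with the following property. For every relatively clopen $U\subseteq C$, the function $a+(b-a)1_U$ is a uniform limit on $C$ of members of $\mathscr H'$.*

PROOF. Since total boundedness fails, there are a probability measure $\pi$ and a sequence $\mathscr H'=\{h_i\}$ in $\mathscr H$ with no Cauchy subsequence in $L^1(\pi)$. We use the compactness theorem for Young measures, that is, weak\* compactness in the dual of $L^1(\pi;C[0,1])$. After passing to a subsequence, there is a probability kernel $\kappa_x$ on $[0,1]$ such that

$$\int\phi(x,h_i(x))\,\pi(dx)\to\iint\phi(x,z)\,\kappa_x(dz)\,\pi(dx)$$

for every bounded measurable $\phi$ that is continuous in $z$.

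Let $a(x)$ and $b(x)$ be the least and greatest points of the support of $\kappa_x$. If $a=b$ almost everywhere, the choice $\phi=|z-a(x)|$ would give $h_i\to a$ in $L^1(\pi)$. Hence $A=\{b-a\ge\beta\}$ has positive measure for some $\beta>0$.

Now let $\pi(F)>0$ and $\delta>0$. Take $\phi=1_F(x)(\delta-|z-a(x)|)^+$, and then the same function with $b$ in place of $a$. It follows that, for all large $i$, both sets

$$F\cap\{|h_i-a|<\delta\},\qquad F\cap\{|h_i-b|<\delta\} \tag{17}$$

have positive measure. They are disjoint if $F\subseteq A$ and $\delta\le\beta/2$. In particular, every subset of $A$ of positive measure can be split into two such subsets.

Start with $F_\varnothing=A$. Given sets $F_s$ of positive measure for the binary words $s$ of length $n-1$, split each into sets $F_{s0}$ and $F_{s1}$ of positive measure. Then treat the subsets $S\subseteq\{0,1\}^n$ one at a time. By (17), we can choose one large $i$ and shrink all $2^n$ sets, keeping their measures positive, so that

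$$|h_i-b|<1/n\ \text{ on }F_s\text{ for }s\in S,\qquad|h_i-a|<1/n\ \text{ on }F_s\text{ for }s\notin S.$$

Finally, shrink each $F_s$ to a compact set of positive measure and diameter less than $1/n$.

The set $C=\bigcap_n\bigcup_{|s|=n}F_s$ is a Cantor set. Each of its clopen subsets is, for all large $n$, a union of sets $C\cap F_s$ with $|s|=n$, and the assertion follows. □

Let $G=\{0,1\}^{\mathbb N}$ be the group of 2-adic integers. We denote its Haar measure by $dy$ or $|\cdot|$. The map $y\mapsto y+1$ is ergodic. The next proof adapts the Hamming code strategy for the hat-guessing problem [see Ebert, Merkle and Vollmer (2003)].

LEMMA 4. *Let $K_t(y,\cdot)$ be subprobability kernels on $G$ that are carried by $\{y-1,\dots,y-t\}$ for almost every $y$. Suppose $K_t(y,U)\to1_U(y)$ almost everywhere for every clopen $U$. Then for every $n\ge1$ there are a clopen set $U_n$ and an integer $t_n\ge n$ such that*

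$$|U_n|\le2^{-n-2},\qquad\int\max_{n\le t\le t_n}K_t(y,U_n)\,dy\ge\tfrac13. \tag{18}$$

PROOF. Fix $p\ge0$. By hypothesis there is a $t\ge n$ such that $K_t(y,\cdot)$ gives mean mass at least $9/10$ to the points that share their first $p$ digits with $y$. Choose $q>p$ with $t2^{-q}\le1/10$. Outside a set of $y$ of measure at most $1/10$, the points $y-1,\dots,y-t$ also share with $y$ all digits after the $q$th.

Choose $d$ with $2^{n+2-d}<1/15$ and repeat this step $2^d$ times, using the previous $q$ as the next $p$. We obtain times $t(v)\ge n$ and disjoint finite blocks of digit positions $I_v$, indexed by the vectors $v\in\mathbb F_2^d$, such that

$$\int K_{t(v)}(y,D_v(y))\,dy\ge\tfrac45.$$

Here $D_v(y)$ is the set of points other than $y$ that agree with $y$ outside $I_v$. Put $t_n=\max_vt(v)$.

Assign an independent fair bit to each word on each block $I_v$, and let $c_v(y)$ be the bit assigned to the word that $y$ shows on $I_v$. Let $z$ be independent and uniform on $\mathbb F_2^d$. Define

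$$\chi(y)=z+\sum_vc_v(y)v,\qquad U=\{y:\chi(y)=0\}.$$

The set $U$ is clopen and has mean measure $2^{-d}$. Thus $|U|>2^{-n-2}$ with probability less than $1/15$.

For fixed $y$, the vector $v=\chi(y)$ is uniform and independent of the bits. If $y'\in D_v(y)$ and $c_v(y')\ne c_v(y)$, then $\chi(y')=v+v=0$, so $y'\in U$. Given $v$, each $y'\in D_v(y)$ satisfies $c_v(y')\ne c_v(y)$ with probability $1/2$. Hence $\int\max_vK_{t(v)}(y,U)\,dy$ has expectation at least $2/5$. This integral is at most $1$, and $2/5-1/15=1/3$, so some realization of $U$ satisfies (18). □

If (18) holds for all $n$, then $U=\bigcup_nU_n$ satisfies

$$\int\limsup_tK_t(y,U)\,dy\ge\tfrac13>\tfrac14\ge|U|. \tag{19}$$

In particular, $K_t(y,U)$ does not converge almost everywhere to $1_U(y)$.

To force an arbitrary scheme onto the observed points we use a random singular measure, a device of Devroye and Györfi (1990). Assign independent fair bits to all finite binary words. Define a random continuous map $\psi:G\to G$ by letting the $n$th digit of $\psi(y)$ be the bit assigned to the first $n$ digits of $y$. If $y\notin\{y_1,\dots,y_t\}$, then all but finitely many digits of $\psi(y)$ use bits that do not enter $\psi(y_1),\dots,\psi(y_t)$. Therefore

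$$\text{the conditional distribution of }\psi(y)\text{ given }\psi(y_1),\dots,\psi(y_t)\text{ has no atoms.} \tag{20}$$

LEMMA 5. *Let $C\subseteq\mathscr X$ be a Cantor set. For every scheme there is an ergodic $P$ with $\mu(C)=1$ under which some Borel subset of $C$ is not predicted.*

PROOF. Identify $C$ with $G\times G$ and let $\Gamma$ be the graph of $\psi$. Let $Y$ be uniform on $G$ and independent of $\psi$, and put $X_t=(Y+t,\psi(Y+t))$. By (20), given $X^{-t}$, each point other than $X_{-1},\dots,X_{-t}$ lies in $\Gamma$ with probability zero. By Fubini's theorem, almost surely

$$\hat P_t(\Gamma\setminus\{X_{-1},\dots,X_{-t}\})=0\quad\text{for all }t. \tag{21}$$

Fix a realization of $\psi$ for which (21) holds for almost every $Y$. The process is now ergodic, and $\nu=\delta_X$ because $X_{-1}$ determines $X$. Let $K_t(y,F)$ be the value of $\hat P_t(\Gamma\cap(F\times G))$ when $Y=y$. If every Borel subset of $C$ were predicted, then $K_t(y,F)\to1_F(y)$ almost everywhere for every Borel $F\subseteq G$. By (21), Lemma 4 would apply, and (19) gives a contradiction. □

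PROOF OF THEOREM 1. It remains to show that (b) and (c) fail when (a) fails. Take $C$, $\beta$, $a$, $b$ and $\mathscr H'$ from Lemma 3.

Suppose a scheme satisfies (b), and let $P$ be stationary with $\mu(C)=1$. Every Borel set $F\subseteq C$ can be approximated in $\mu$-measure by clopen sets. Hence $\mathscr H(\mu)$ contains $a+(b-a)1_F$, extended by zero outside $C$. The bounded functions predicted under $P$ form a linear space that is closed under uniform limits. This space contains each $(b-a)1_F$, and hence $(b-a)f$ for every bounded Borel $f$ on $C$. Taking $f=1_F/(b-a)$ shows that every Borel subset of $C$ is predicted, contrary to Lemma 5.

Suppose next that a scheme satisfies (c). Let $\|\cdot\|'$ denote the supremum over $\mathscr H'$. If $\rho$ and $\rho'$ are mutually singular probability measures on $C$, then

$$\sup_{U\text{ clopen}}(\rho-\rho')[(b-a)1_U]\ge\beta.$$

Each $(b-a)1_U$ is a difference of two uniform limits of members of $\mathscr H'$, so $\|\rho-\rho'\|'\ge\beta/2$.

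Identify $C$ with $G\times G$, and let $\mu_\psi$ be the image of Haar measure under $y\mapsto(y,\psi(y))$. Given $\psi$, let the $X_t$ be independent with distribution $\mu_\psi$. For each $\psi$ this process is dominated and ergodic, with $\nu=\mu_\psi$. Thus (c) and bounded convergence give $E\|\hat P_t-\mu_\psi\|'\to0$, where the expectation includes $\psi$.

On the other hand, let $\psi'$ be a conditionally independent copy of $\psi$ given $X^{-t}$. By (20) and Fubini's theorem, almost surely $\psi$ and $\psi'$ differ almost everywhere. Then $\mu_\psi$ and $\mu_{\psi'}$ are mutually singular. The pairs $(\hat P_t,\psi)$ and $(\hat P_t,\psi')$ have the same distribution, so the triangle inequality gives $E\|\hat P_t-\mu_\psi\|'\ge\beta/4$ for every $t$. This is a contradiction. □

The process in Lemma 5 also shows that (2) cannot hold for all ergodic processes. By (21), $\hat P_t\{X\}=0$ while $\nu=\delta_X$. When $\mathscr X=\mathbb R$, the distance between these measures over half-lines is at least $1/2$ for every $t$.

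**6. Failure of quantized schemes.** Call a scheme *quantized* if

$$\hat P_t=p_{t,0}\pi_0+\sum_{i=1}^tp_{t,i}\delta_{X_{-i}},$$

where $\pi_0$ is a fixed default distribution and the nonnegative weights depend only on which cells of a finite Borel partition contain $X_{-1},\dots,X_{-t}$. The partition is nonrandom but may depend on $t$. The schemes of [A95], of Morvai, Yakowitz and Györfi (1996) and of Morvai, Yakowitz and Algoet (1997) have this form.

THEOREM 3. *For every quantized scheme on $\mathbb R^2$ there is an ergodic $P$ under which some half-plane of the form $\{x_1>\alpha\}$ or $\{x_2>\alpha\}$ is not predicted.*

PROOF. Suppose the scheme predicts all these half-planes under every ergodic $P$. The indicators of its countably many cells have continuous restrictions to some comeager subset of $\mathbb R^2$. By Mycielski's theorem, a comeager subset of $\mathbb R^2$ contains a product $C_1\times C_2$ of Cantor sets [see Kechris (1995), Theorems 8.38 and 19.1]. Every cell is then relatively clopen in $C_1\times C_2$. Let $\iota:G\to C_1$ be a homeomorphism and let $\alpha=\min C_2$.

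For a Borel map $\phi:G\to C_2$ and $Y$ uniform on $G$, consider the ergodic process

$$X_t=(\iota(Y+t),\phi(Y+t)).$$

Here $\nu=\delta_X$. Put $K_t^\phi(y,\cdot)=\sum_{i=1}^tp_{t,i}\delta_{y-i}$, with the weights evaluated at $Y=y$.

The first coordinate of $X$ has no atoms. So almost surely $X$ lies in a vertical strip $\{c<x_1\le c'\}$ with rational endpoints and $\pi_0$-measure at most $1/2$. The $\hat P_t$-measure of this strip tends to $1$, which forces $p_{t,0}\to0$. Every clopen subset of $C_1$ is the trace of a finite union of intervals $(c,c']$. Hence the kernels $K_t^\phi$ satisfy the hypotheses of Lemma 4, for every $\phi$.

Start with $\phi_0\equiv\alpha$. Given $\phi_{n-1}$, choose $U_n$ and $t_n$ so that (18) holds for the kernels $K_t^{\phi_{n-1}}$. We may take the $t_n$ increasing. By compactness, there is an $\alpha_n>\alpha$ in $C_2$ such that, for every $x\in C_1$, the points $(x,\alpha)$ and $(x,\alpha_n)$ lie in the same cell of each partition used up to time $t_n$. Let $\phi_n$ equal $\alpha_n$ on $U_n\setminus\bigcup_{i<n}U_i$ and equal $\phi_{n-1}$ elsewhere.

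The limit $\phi=\lim_n\phi_n$ differs from $\phi_{n-1}$ only where the value $\alpha$ has been replaced by some $\alpha_i$ with $i\ge n$. Consequently $K_t^\phi=K_t^{\phi_{n-1}}$ for $t\le t_n$, and the kernels $K_t^\phi$ satisfy (18) for every $n$. Moreover $\{\phi>\alpha\}=U=\bigcup_nU_n$. For the process defined by $\phi$, (19) gives

$$E\limsup_t\hat P_t\{x_2>\alpha\}\ge\tfrac13>|U|=E\,\nu\{x_2>\alpha\}.$$

Thus this half-plane is not predicted, which is a contradiction. □

The candidates $R_{M,n}$ in Section 3 are themselves quantized. Our scheme escapes Theorem 3 because the supremum in (3) makes their weights depend on the values of all functions in $\mathscr H$ at the observed points.

## REFERENCES

ACCIAIO, B., BEIGLBÖCK, M., PENKNER, F., SCHACHERMAYER, W. and TEMME, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.* **23** 1494–1505.

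ADAMS, T. M. and NOBEL, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* **38** 1345–1367.

ALGOET, P. H. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20** 901–941.

ALGOET, P. H. (1995). Correction: Universal prediction schemes. *Ann. Probab.* **23** 474–478.

ALGOET, P. H. (1999). Universal schemes for learning the best nonlinear predictor given the infinite past and side information. *IEEE Trans. Inform. Theory* **45** 1165–1185.

DEVROYE, L. and GYÖRFI, L. (1990). No empirical probability measure can converge in the total variation sense for all distributions. *Ann. Statist.* **18** 1496–1499.

DRUCKER, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* **5** Article 12.

EBERT, T., MERKLE, W. and VOLLMER, H. (2003). On the autoreducibility of random sequences. *SIAM J. Comput.* **32** 1542–1569.

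FOSTER, D. P. and HART, S. (2023). "Calibeating": Beating forecasters at their own game. *Theoret. Econ.* **18** 1441–1474.

KECHRIS, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

MORVAI, G., YAKOWITZ, S. and ALGOET, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inform. Theory* **43** 483–498.

MORVAI, G., YAKOWITZ, S. and GYÖRFI, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24** 370–379.

ORNSTEIN, D. S. (1978). Guessing the next output of a stationary process. *Israel J. Math.* **30** 292–296.

QIAO, M. and VALIANT, G. (2019). A theory of selective prediction. arXiv:1902.04256.

VAN HANDEL, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* **155** 911–934. Numbering as in arXiv:1009.4434.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

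ZIMIN, A. and LAMPERT, C. H. (2015). Conditional risk minimization for stochastic processes. arXiv:1510.02706.
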